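# Distance-Optimal Multi-Agent Path Finding on Grids with Obstacles Is Superexponential in the Number of Agents unless FPT = W[1]

Claude

*Autonomous unpublished manuscript*

## Abstract

In distance-optimal multi-agent path finding (MAPF), $n$ agents must reach their targets in a graph $G=(V,E)$ without collisions and with the least total travel. Geft and Halperin excluded $2^{o(n)}$ time on grids under the Exponential Time Hypothesis (ETH), and left open whether an algorithm can match this bound. We show that none can, assuming only FPT ≠ W[1]. On 2D grids with obstacles, there is then no algorithm with running time $2^{o(n^{3/2})}|V|^{O(1)}$, where the little-o is effective. In particular, $n!\cdot|V|^{O(1)}$ time does not suffice. The bound holds for parallel and sequential motion, even for deciding whether all agents can follow shortest paths. Our reduction encodes $k$-Clique on $N$ vertices with only $O(k^4+k^2\log^{2/3}N)$ agents. It also rules out a polynomial kernel in $n$, unless NP ⊆ coNP/poly.

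**Table 1.** Distance-optimal MAPF in terms of the number $n$ of agents. Factors polynomial in $|V|$ are omitted.

| Paper | Graphs | Result | Assumption |
|---|---|---|---|
| Eiben et al. [7] | full grids | FPT | none |
| Deligkas et al. [5, 6] | bounded treewidth; discretized simple polygons | FPT | none |
| Geft and Halperin [9] | 3-row grids with obstacles | no $2^{o(n)}$ | ETH |
| **this work** | grids with obstacles | no $2^{o(n^{3/2})}$ (effective $o$) | FPT ≠ W[1] |

## 1 Introduction

Robot fleets are commonly routed on grid maps, and the distance they cover is a natural measure of cost. Planning for one robot is easy. The question is how fast the cost of exact planning grows as robots are added.

**Previous work.** Distance-optimal MAPF is NP-hard for the sliding puzzle [13], on planar graphs [14] and on trees [8]. Geft and Halperin [9] gave a linear reduction from 3-SAT to grids with three rows, which excludes $2^{o(n)}$ and $2^{o(|V|)}$ time under ETH. They observed that no algorithm is known to come near either bound, and called for closing the gap. To our knowledge, no stronger bound in terms of $n$ has appeared for grids or planar graphs.

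On the positive side, the problem is fixed-parameter tractable (FPT) in $n$ on the classes in Table 1. Grids with arbitrary obstacles are listed as open in [6].

The assumption behind [9] is now in doubt, as recent preprints report that ETH is false (see [11, 12]). Molter [11] recovers several ETH bounds for other problems from FPT ≠ W[1], a weaker hypothesis that these reports do not refute.

**Contribution.** We raise the exponent from $n$ to $n^{3/2}$ and weaken the assumption to FPT ≠ W[1]. We also exclude a polynomial kernel, unless NP ⊆ coNP/poly. Our grids have many rows, and we do not improve the bound in terms of $|V|$ alone.

The proof has two main ideas. First, the cell where an agent waits in a long corridor stores a large number, and a passing agent compares two such numbers. Second, agents are reused. We place $p^2$ sites in a square array and send convoys of $O(p)$ agents along $O(p)$ lines. Four convoys meet at each site and make $\Theta(p)$ comparisons. Thus $O(p^2)$ agents make $\Theta(p^3)$ comparisons.

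We borrow three ideas. Deriving time bounds from reductions whose parameter depends on $\log N$ goes back to Cai and Juedes [3], and we follow its treatment in [11]. Replacing equalities by inequalities is familiar from Grid Tiling with ≤ [10]. Forcing an order on agents through start and target cells is used in [1, 9].

**Organization.** Section 2 fixes terminology, and Section 3 turns Clique into a problem about spacing numbers. Section 4 reduces that problem to MAPF with a timetable. Section 5 removes the timetable.

## 2 Terminology

A *grid graph* is a finite induced subgraph of the square lattice. Its vertices are *cells*. Each agent has a start cell and a target cell. In each time step, every agent waits or moves to an adjacent cell. No two agents may occupy the same cell or swap along an edge. A *plan* brings all agents to their targets, and its *cost* is the total number of moves. It is *sequential* if only one agent moves per step.

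**Distance-Optimal MAPF:** Given a graph, agents and a budget, is there a plan whose cost is within the budget?

Our budget is always $d^*$, the sum of the agents' start-to-target distances. A plan has cost $d^*$ exactly when every agent follows a shortest path. We often use the fact that two agents keep their left-to-right order while both stay in one row.

**Timetables.** A *timetable* has *ticks* $0,\dots,T$ and a set of *rules*. A rule gives a cell a *release* $\tau$ or a *deadline* $\tau$. A plan *obeys* the timetable if there are times $t_0<\dots<t_T$ such that:

- a cell with release $\tau$ is visited only after $t_\tau$;
- a cell with deadline $\tau$ is visited only before $t_\tau$.

## 3 Lower Bounds Using FPT ≠ W[1]

The hypothesis FPT ≠ W[1] says that no algorithm decides whether an $N$-vertex graph $H$ has a $k$-clique in time $f(k)N^{O(1)}$ with $f$ computable. We assume $2\le k\le N=2^\ell$, adding isolated vertices if needed.

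As in [11], our little-o is *effective*: $h(n)=o(n^{3/2})$ means that $h(n)\le n^{3/2}/j+c(j)$ for all $n,j\ge1$ and some computable $c$. Examples are $O(n\log n)$ and $O(n^{3/2}/\log n)$.

Suppose a polynomial-time reduction from Clique produces $n$ agents with $n^{3/2}\le g(k)\ell$, for a computable integer function $g$. Taking $j=g(k)$ gives $2^{h(n)}\le 2^{c(g(k))}N$. A $2^{h(n)}|V|^{O(1)}$ algorithm for MAPF would then imply FPT = W[1].

Our reduction passes through the following problem.

**Spacing:** We are given integers $K$ and $F$, disjoint *pairs* $\{i,i+2\}$ of even indices in $[2,F-2]$, and sets $X_{c,i}$ of even integers for $1\le c\le K$ and $1\le i<F$. Can we declare one index of each pair *heavy*, and choose $x_{c,i}\in X_{c,i}$, so that

$$
x_{c,i}-x_{c,i-1}\ \ge\ \begin{cases}4&\text{if } i \text{ is heavy,}\\ 2&\text{otherwise}\end{cases}\tag{1}
$$

for all $c$ and all $2\le i<F$?

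We call each $c$ a *chain*. All chains share the choice of heavy indices.

**Lemma 1.** *Let $K=k+\binom k2$. Given $H$, $F$ and at least $2k\ell$ pairs, one can compute sets $X_{c,i}$ for which Spacing is solvable if and only if $H$ has a $k$-clique. All their elements are at least 20. The elements and the running time are polynomial in $N+F$.*

*Proof.* Each pair holds a bit, which is 1 if its smaller index is heavy.

*Programs.* A *program* starts in state $z_1=0$ and performs one step for each $i=2,\dots,F-1$. The step is one of the following:

- a *read*, $z_i=2z_{i-1}+[i\text{ is heavy}]$, allowed when $i$ belongs to a pair;
- a *map*, $z_i=f_i(z_{i-1})$, for a fixed nondecreasing function $f_i$ on the nonnegative integers.

The program *accepts* if $z_{F-1}=0$. It can read a bit, read its complement, or skip it. After each read it can apply a map at the following odd index.

Suppose the bits of a number $U$ appear most significant first, and later the $r$ bits of a number $W$ appear least significant first. A program can test $g(U)\le W$ for any nondecreasing $g\ge0$. It first reads $U$ and applies $g$. For each bit $b$ of $W$, it reads $1-b$ and applies $y\mapsto\lfloor (y+1)/4\rfloor$. These two steps turn $z$ into $\lceil (z-b)/2\rceil$. The final state is $\lceil (g(U)-W)/2^r\rceil$, which is zero exactly when $g(U)\le W$.

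Let the first $2k\ell$ bits spell vertices $u_1,\dots,u_k\in\{0,\dots,N-1\}$, most significant bit first, and then $v_k,\dots,v_1$, least significant bit first. Let $g(U)$ be the least number $uN+v\ge U$ with $uv\in E(H)$, or $N^2$ if there is none. Our $K$ programs test

$$
N-1-u_a\le N-1-v_a\quad(1\le a\le k),\qquad g(u_aN+u_b)\le v_aN+v_b\quad(a<b).
$$

If all accept, then
$$u_aN+u_b\le g(u_aN+u_b)\le v_aN+v_b\le u_aN+u_b,$$
so the $u_a$ form a clique. Conversely, a clique with $v_a=u_a$ passes every test. After each step, the state lies in an initial segment $Z_i$ of the nonnegative integers, of size $O(N^2)$. We take $Z_1=\{0\}$, and $|Z_i|=2|Z_{i-1}|$ at a read.

*From a program to a chain.* We build a list of tokens $(i,z)$ with $z\in Z_i$, starting with $(1,0)$. For $i=2,\dots,F-1$, let $f=f_i$ at a map and $f(z)=2z$ at a read. Insert each $(i,z')$ directly after the last token $(i-1,z)$ with $f(z)\le z'$, or at the front if there is none. Tokens inserted at the same place go in increasing order.

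By induction, the tokens of each step appear in increasing order, and $(i,z')$ comes after $(i-1,z)$ exactly when $z'\ge f(z)$. At a read, $(i,2z)$ directly follows $(i-1,z)$, and no later insertion separates them.

Number the list from 20 in increments of 4, except that at a read the increment from $(i-1,z)$ to $(i,2z)$ is 2. Let $X_{c,i}$ consist of the numbers of the tokens $(i,z)$. For $i=F-1$, keep only $z=0$.

For the tokens $(i-1,z)$ and $(i,z')$, inequality (1) now says that $z'$ is at least the result of applying step $i$ to $z$. Every step is nondecreasing. Hence, for fixed heavy indices, the chain satisfies (1) for some choice of numbers exactly when the program accepts. ∎

## 4 Distance-Optimal MAPF with a Timetable

We begin with the intuition. Index $i$ of a chain becomes a horizontal *rail* that carries agents called *holders*. Rails $i$ and $i+1$ are joined by a *ladder*, with one rung at each abscissa in $X_{c,i}$. A *checker* must travel from the left end of rail $i+1$ to the right end of rail $i$. It therefore needs a rung $x_i$ that lies left of the upper holders and right of the lower ones. The holders of rail $i$ must then fit strictly between $x_{i-1}$ and $x_i$. One holder needs a gap of 2 and three need a gap of 4, as in (1).

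### 4.1 Layouts

We first set up a way to connect gadgets without creating shortcuts.

A *piece* is a grid graph inside a rectangle, with *terminals* on the boundary of the rectangle. Every terminal has even coordinate sum. A *long edge* is a path of prescribed even length that joins two terminals outside the rectangles. A terminal takes at most one long edge, except that a single-cell piece may take four.

A *gadget* is a plane arrangement of pieces and long edges in a disk, with some terminals, called *ports*, on its boundary. Long edges inside gadgets have length $\Lambda$ plus a prescribed even offset. The large even number $\Lambda$ is chosen last.

A *layout* places gadgets at distinct points of the plane and joins them by *cables*. A cable is a directed straight segment that starts and ends at gadgets and may pass through others. Between consecutive gadgets it consists of parallel long edges, called *wires*, that join ports. We require the following:

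- Two cables share at most one point, and at most two cables meet at a point without a gadget.
- The cyclic order of the ports of a gadget agrees with the directions of its cables.
- Offsets are polynomially bounded, as are the numerators and denominators of all coordinates.

Where two cables cross away from a gadget, we add a *crossing gadget*. This is a piece with a row for each wire of one cable and a column for each wire of the other, spaced two apart.

An agent *of a cable* starts in the cable's first gadget and ends in its last. A *route* for it in a gadget is a path inside the gadget from any entry port of the cable, or the start, to any exit port, or the target. A route is *tight* if no route in that gadget is shorter. In a crossing gadget, the tight routes are the straight ones. A *tight path* follows the cable and uses a tight route in every gadget.

**Lemma 2.** *A layout can be realized in polynomial time as a grid graph in which every agent that has a tight path has exactly its tight paths as shortest paths. Every wire can be made longer than the number of agents.*

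*Proof.* Let $S$ be a polynomial bound on the total number of cells and long edges, the offsets, and the numerators and denominators of the coordinates, crossing gadgets included. Take $\Lambda\ge 10S$. Give a wire between gadgets at Euclidean distance $d$ the length $2\Lambda\lceil\Gamma d\rceil$, with $\Gamma$ chosen below.

Consider a cable of Euclidean length $L$. Any other walk between its ends in the arrangement of cables either backtracks or visits a gadget off the cable's line. That walk has Euclidean length at least $L+\delta$, where $\delta\ge 1/\mathrm{poly}(S)$. A path following it has length at least $2\Lambda\Gamma(L+\delta)$. A tight path has length at most $2\Lambda\Gamma L+4\Lambda S$.

Choose a polynomially bounded $\Gamma>2S/\delta$. Then shortest paths follow the cable. Parallel wires have equal lengths, so the shortest paths are the tight ones.

To obtain a grid graph, contract each piece and subdivide each long edge twice. Every simple plane graph with $\nu$ vertices has a straight-line drawing with the same embedding on an $O(\nu)\times O(\nu)$ lattice, computable in polynomial time [4]. Scale this drawing by $\sigma$. Put the pieces back, translated by even vectors. Lead the edges to their terminals through nested rings around each piece, and replace segments by staircases.

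There is a polynomial $\pi=\pi(S)$ such that, once $\sigma$ is a large enough polynomial in $S$, this can be done with the following properties. The paths create no extra adjacencies and have length at most $\sigma\pi$. Each has a straight stretch that borders a private empty square of side $\sigma/\pi$.

Set $\Lambda=2\sigma\pi$. Each path now falls short of its prescribed length by an amount between 0 and $\Lambda\cdot\mathrm{poly}(S)$. This amount is even, by the parity of the terminals. A meander in the private square can add any even length up to $\Omega(\Lambda^2/\pi^4)$. This suffices when $\Lambda$ is a large enough polynomial in $S$. ∎

**Connections.** Suppose that disjoint bundles of consecutive unused ports are matched in pairs of equal size. We can join each matched pair by a polygonal line of three cables, with new gadgets at its two bends.

To do so, give each bundle its own angular sector at its gadget, respecting the cyclic order. Then choose the bends one at a time inside these sectors. The conditions on a layout forbid only polynomially many lines at each choice, so a polynomially fine lattice contains a valid point. We use this operation once here and once in Section 5.

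**Taps.** Every rule is placed on a cell $v$ of a straight corridor that has a *tap*. The tap consists of a *lead* and a *pocket*. The lead is a straight path, perpendicular to the corridor, from a neighbor $u$ of $v$ to a port. The pocket is one extra cell, adjacent to $u$ and diagonal to $v$. Leads and pockets are used in Section 5.

### 4.2 The construction

Let $p$ be the least multiple of $K$ with $p^3\ge 2k\ell K$. Put

$$m=4p+2,\qquad q=p^2/K,\qquad F=q(m+2)-2 .$$

Apply Lemma 1 to the $qp\ge2k\ell$ pairs $\{(m+2)g+4j-2,\ (m+2)g+4j\}$, where $0\le g<q$ and $1\le j\le p$. Choose an even, polynomially bounded $w$ such that all sets lie in $[20,w-20]$.

Place a *site gadget* at each point $(a,-b)$ with $a,b\in\{1,\dots,p\}$. Split each row of sites into *groups* of $K$ consecutive sites, and number all groups $0,\dots,q-1$. The $c$-th site of group $g$ serves chain $c$. At this site we write $X_i$ for $X_{c,(m+2)g+i}$, taken to be empty if undefined. Since $m+2$ is even, local and global indices have the same parity.

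```
               A   B   C   D                     D'  C'  B'  A'
 upper hook ---+---+---+---+---------------+     |   |   |   |
 entrance   ---+   |   |   |               |     |   |   |   |
 rail 6  >     +ooo+ooo+---+-------------+-+--   |   |   |   |
               |   |   |   |             |       |   |   |   |
 rail 5  <  ---+ooo+ooo+---+-----------+-+-------+---+ooo+ooo+---
               |   |   |   |           |         |   |   |   |
 rail 4  >  ---+ooo+ooo+---+---------+-+---------+---+ooo+ooo+---
               |   |   |   |         |           |   |   |   |
 rail 3  <  ---+ooo+ooo+---+-------+-+-----------+---+ooo+ooo+---
               |   |   |   |       |             |   |   |   |
 rail 2  >  ---+ooo+ooo+---+-----+-+-------------+---+ooo+ooo+---
               |   |   |   |     |               |   |   |   |
 rail 1  <     |   |   |   | --+-+---------------+---+ooo+ooo+
               |   |   |   |   |                 |   |   |   +--- exit
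               |   |   |   |   +-----------------+---+---+---+--- lower hook
```

**Figure 1.** Sketch of the mesh for $m=6$, with one rung per ladder and without taps. Room cells are marked `o`. Arrows show the holders' directions.

**The mesh.** The main piece of a site lies in $[-4,w+4]\times[4-w,Y+w]$, where $Y=4m$. It consists of the following parts (see Figure 1).

- *Rails.* Rail $i$ has height $4i$. Rails $2,\dots,m-1$ span the full width. Rail 1 spans $16\le x\le w$, and rail $m$ spans $0\le x\le w-16$.
- *Rungs.* For $1\le i<m$ and $x\in X_i$, a vertical segment at abscissa $x$ joins rails $i$ and $i+1$.
- *Columns.* Eight columns span the full height. They are $A,B,C,D$ at $x=0,4,8,12$, and $A',B',C',D'$ at $x=w,w-4,w-8,w-12$.
- *Taps.* Each column has an upper and a lower tap, at the heights in Table 2. Their leads run to the nearer side of the rectangle. The cells of a column strictly between its two taps form its *stop*.
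- *Entrance and exit.* One segment joins $(-4,Y+8)$ to $(0,Y+8)$. Another joins $(w,-4)$ to $(w+4,-4)$.
- *Hooks.* For $x\in X_m$, an upper hook goes from $(x,Y)$ up to height $Y+4+x$, then left to the boundary. For $x\in X_0$, a lower hook goes from $(x,4)$ down to height $x-w$, then right to the boundary.

All segments lie on even coordinate lines, so parallel segments are not adjacent. Leads and hooks cross columns only outside their stops and tap cells.

The *left rooms* are the rail cells between $A$ and $C$ that lie on no column. The *right rooms* are those between $C'$ and $A'$. Each side has $6(m-1)$ room cells.

**Table 2.** Taps and rules of a site. Ticks are local, as defined below.

| Column | $A$ | $B$ | $C$ | $D$ | $D'$ | $C'$ | $B'$ | $A'$ |
|---|---|---|---|---|---|---|---|---|
| Height of upper tap | $Y+4$ | $Y+12$ | $Y+16$ | $Y+20$ | $Y+20$ | $Y+16$ | $Y+12$ | $Y+4$ |
| Height of lower tap | 0 | −8 | −12 | −16 | −16 | −12 | −8 | 0 |
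| Deadline of upper tap | 2 | 2 | 1 | −3 | 4 | 4 | 3 | 2 |
| Release of lower tap | 4 | 3 | 2 | 2 | 9 | 5 | 4 | 4 |

**Strands.** Extend each of the rails $2,\dots,m-1$ on both sides to a *strand*. This gives $2p$ even and $2p$ odd strands. At the far left, all even strands lie above all odd ones. Going right, we repeatedly exchange an even strand with the odd strand directly below it, until the strands have the order of the rails. Right of the mesh we continue such exchanges until all even strands lie below all odd ones.

For each exchange, every strand gets a single-cell piece, and the two exchanged strands share theirs. Consecutive pieces of a strand are joined by long edges of length $\Lambda$. Number the even strands from the bottom and the odd strands from the top. Strand $j$ of either kind is joined to its left port by an edge of length $\Lambda-2j$, and to its right port by an edge of length $\Lambda+2j$.

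**Main cables.** Every line through a site in one of the following directions carries a cable.

| Direction | Ports at a site | Wires | Agents per wire |
|---|---|---|---|
| $(1,0)$ | even strands, left to right | $2p$ | two *even holders* |
| $(-1,-1)$ | odd strands, right to left | $2p$ | one *odd holder* |
| $(1,-1)$ | entrance to exit | 1 | $6(m-1)$ *checkers* |
| $(0,-1)$ | columns, top to bottom | 8 | a *train*, with one agent per cell of the stop |

Clockwise from the west, the ports of a site are: even strands, entrance, column tops, odd strands, even strands, exit, column bottoms, odd strands. This agrees with the directions.

Each cable extends one third of a step beyond its extreme sites and ends in *depots*. A depot has a separate straight dead-end corridor for each wire. The agents of a wire are lined up there, in the same order of travel at both ends. In holder depots, each corridor has a tap between the agents and the port.

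A quarter step before and after each site, the checker cable passes through a straight corridor with a tap.

On each horizontal cable we place a *mixer* a quarter step before each group, and a quarter step after the last site. For each $j$, the mixer leads wires $2j-1$ and $2j$ through one common cell, using four long edges of length $\Lambda$. The four holders of these wires can therefore redistribute between rails $4j-2$ and $4j$ before each group.

**Links.** We connect the upper hooks of a site to the lower hooks of the next site of its chain by three cables, called *bands*. They represent ladders $m$, $m+1$ and $m+2$, the last of which is ladder 0 of the next site. The band of ladder $i$ has one wire for each $x\in X_i$.

The two gadgets at the bends contain rails $m+1$ and $m+2$. Each of these rails $i$ spans $0\le x\le w$. It has stubs of length 4 going down at the abscissae in $X_{i-1}$ and up at those in $X_i$. Bands preserve the order of their wires, so every wire joins equal abscissae.

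The *ends* of such a ladder are the left end of its upper rail and the right end of its lower rail. Each hook or stub is joined to its port by a long edge of length $\Lambda-d$. Here $d$ is the Manhattan distance from its terminal to the ladder's end in the same piece.

Each band has one *link checker*, which travels between the two ends. For ladders $m$ and $m+2$ it starts at the bend. For ladder $m+1$ it starts on rail $m+2$.

Each rail numbered $1$, $m$, $m+1$ or $m+2$ has one *private holder*. It goes from $x=18$ to $x=w-18$ on an even rail, and the opposite way on an odd rail. Thus all holders move right on even rails and left on odd rails.

**The timetable.** The site at $(a,-b)$ has *period* $\theta=a+2b$, and its *local tick* $j$ is tick $5\theta+j$. From one site to the next, the period grows by 1 along both holder cables, by 2 along a train cable, and by 3 along a checker cable. Let $T=15p+10$. Besides those in Table 2, the rules are as follows.

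- The checker tap before a site has local release 1. The one after it has local deadline 5.
- The taps of a holder cable's first depot have release $-3$, local to its first site. Those of its last depot have deadline 9, local to its last site.
- The link checker of ladder $m+1$ passes a tap with global deadline 0, four cells before its target. Those of ladders $m$ and $m+2$ pass a tap with global release $T$, four cells after their starts.

Call this instance $M$. It has $O(p)$ main cables with $O(p)$ agents and depot rules each, and $O(1)$ further agents and rules per site. So it has $O(p^2)$ agents and rules.

### 4.3 Correctness

**Lemma 3.** *Every agent of a cable has a tight path. Moreover:*

1. *The tight routes of train agents in a site are the columns.*
2. *The tight routes of checkers in a site are the right-and-down paths from entrance to exit. They all pass the upper tap of $A$ and the lower tap of $A'$.*
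3. *The tight routes of even holders in a site are the even strands, and those of odd holders are the odd strands.*
4. *A link checker has a tight path through every wire of its band. A tight path through the wire of $x$ uses the lower rail between its right end and some $x'\le x$. It uses the upper rail between its left end and some $x''\ge x$.*

*Proof.* Parts 1 and 2 follow from Manhattan distances in the mesh.

For part 3, consider even holders. The odd case is symmetric. All even strands have the same length. A route with more long edges than a strand is too long, so a tight route passes the exchanges from left to right.

Define the *level* of a position as the number of even strands at or below it. Outside the mesh the level never decreases from left to right, because even strands only pass downward through odd ones. Inside the mesh, lowering the level by $\Delta$ takes at least $4\Delta$ vertical moves.

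A route from port $j$ to port $j'$ with $y$ vertical moves in the mesh is longer than a strand by at least $2(j'-j)+y$. Since $y\ge4(j-j')$, this is positive unless $j'=j$ and $y=0$. In that case the level is constant. The route then never leaves strand $j$, since along an odd strand the next even strand it could meet is $j+1$.

For part 4, the offsets give length exactly $\Lambda$ to each route between a ladder's end and a port that is monotone in both coordinates within the piece. All other routes are longer. A right-and-down path from the terminal of the upper hook of $x$ cannot enter a hook of larger abscissa. It therefore reaches rail $m$ at some $x'\le x$, and then stays on that rail. Lower hooks are symmetric, and stubs give equality.

The routes in the remaining gadgets are immediate, and they concatenate with these to tight paths. ∎

A column of a site is *closed* when its train fills its stop. In a plan of cost $d^*$ that obeys the timetable, each column is closed from the deadline of its upper tap to the release of its lower tap, inclusive. Indeed, the whole train is then between the two taps. In the next lemma, $t_j$ is the time of local tick $j$.

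**Lemma 4.** *In a plan of cost $d^*$ that obeys the timetable, every site has the following properties.*

1. *Its holders stay on their rails, between $A$ and $A'$, throughout $[t_2,t_4]$.*
2. *At $t_2$, the checkers fill the left rooms and all holders are right of $C$. At $t_4$, the checkers fill the right rooms and all holders are left of $C'$.*
3. *Every rail has at least one holder.*

*Proof.* Private holders always have $18\le x\le w-18$, so consider a holder of a main cable.

It visits column $D$ of each site after that site's $t_2$. By induction along the cable, starting with the depot's release, the visit comes after $t_{-3}$, which is $t_2$ of the preceding site. Column $D$ is closed during $[t_{-3},t_2]$, which completes the induction step. Symmetrically, by backward induction, the holder visits $D'$ before $t_4$, because $D'$ is closed during $[t_4,t_9]$.

In either direction of travel, the holder crosses one of $A,A'$ before visiting $D'$, and the other after visiting $D$. Both columns are closed during $[t_2,t_4]$. So the first crossing precedes $t_2$ and the second follows $t_4$. This proves part 1.

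A checker enters the site after $t_1$ and passes the upper tap of $A$ before $t_2$. Column $C$ is closed during $[t_1,t_2]$, and $A$ and $B$ are closed at $t_2$. Hence every checker is in a left room at $t_2$. There are as many checkers as room cells, so the rooms are full and all holders are right of $C$. The statement for $t_4$ is symmetric. It uses the deadline 5, the closure of $C'$ during $[t_4,t_5]$, and the release of the lower tap of $A'$.

For part 3, only rails $4j-2$ and $4j$ need an argument. At $t_2$ their four holders are strictly between $C$ and $D$, where each rail has three cells. So each of the two rails has a holder. ∎

Call a plan that obeys the timetable *tidy* if it is sequential, never uses a pocket or the first cell of a lead, and leaves all leads and crossing gadgets empty at every tick.

**Theorem 1.** *If $M$ has a plan of cost $d^*$ that obeys the timetable, then $H$ has a $k$-clique. If $H$ has a $k$-clique, then $M$ has such a plan that is tidy. Both statements remain true if the layout is extended by new gadgets and cables attached at the leads' ports.*

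*Proof.* By Lemma 2, a plan has cost $d^*$ exactly when the agents of cables follow tight paths and the private holders move straight. An extension only adds crossing gadgets to the existing cables, so it does not affect the argument.

*From a plan to a clique.* Fix a site. By Lemma 4, each checker is left of the holders of its rail at $t_2$, and right of the holders of its rail at $t_4$. So it descends by at least one rail. At $t_2$ there are six checkers on each of rails $2,\dots,m$. At $t_4$ there are six on each of rails $1,\dots,m-1$. Comparing the sums of rail numbers shows that every checker descends by exactly one rail.

The $3(m-1)$ checkers right of $B'$ at $t_4$ crossed $B'$ before $t_3$. They therefore crossed $B$ before $t_3$, and hence before $t_2$. By counting, they are exactly the checkers right of $B$ at $t_2$. These checkers descend before $t_3$. The others are still between $A$ and $B$ at $t_3$, and descend later. So for each $1\le i<m$, some checker descends from rail $i+1$ to rail $i$ before $t_3$, and another does so after $t_3$.

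Let $x_i$ be the abscissa of an early descent if $i$ is odd, and of a late descent if $i$ is even. For a band, let $x_i$ be the abscissa of the wire taken by its link checker. Agents on a rail keep their order. Together with Lemma 3(4), this gives two moments for every ladder $i$, at which its checker joins or leaves the two rails:

- one at which all holders of rail $i$ are left of $x_i$;
- one at which all holders of rail $i+1$ are right of $x_i$.

Consider a rail $i$ between two ladders. The moments of its odd ladder precede those of its even ladder. Within a site this follows from the choice above. For bands it follows from the global deadline 0 and release $T$.

If $i$ is even, its holders are first right of $x_{i-1}$ and later left of $x_i$, and they only move right. If $i$ is odd, they are first left of $x_i$ and later right of $x_{i-1}$, and they only move left. In both cases they are strictly between $x_{i-1}$ and $x_i$ at the later moment. Thus

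$$x_i-x_{i-1}>\text{the number of holders of rail } i.\tag{2}$$

In a site, the extents of rails 1 and $m$ give $x_1\ge16$ and $x_{m-1}\le w-16$. By (2), all chosen descents lie in $[16,w-16]$. They use rungs rather than columns, so $x_i\in X_i$.

In each pair of rails, one rail has at least two holders. Declare one such rail heavy. The same choice works for all $K$ sites of a group, because no mixer separates them. All $x_i$ are even, so (2) implies (1). Lemma 1 gives a clique.

*From a clique to a plan.* Take a solution of Spacing. In each group, send three holders along the heavy rail of each pair and one along the other. The four holders pass all mixers in a fixed order, with the first one or three taking the lower wire. By (1), we can assign the holders of rail $i$ *waiting cells* strictly between $x_{i-1}$ and $x_i$, in their order of travel. On the first and last rail of a chain, use the holder's target.

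Before global tick 0, the private holders move to their waiting cells. The link checkers of odd ladders then make their trips through the chosen wires. After tick $T$, the other link checkers do the same along the chosen hooks, and then the private holders finish.

Between two consecutive ticks, we move agents one at a time in three rounds:

1. Each train whose lower tap has just been released leaves the site and waits on the next wire.
2. Holders and checkers move as in Table 3.
3. Each train whose upper tap has its deadline at the coming tick enters its stop.

A train is available when needed, because its consecutive sites are ten ticks apart and no closure lasts more than five.

**Table 3.** Moves at a site, between local ticks.

| Interval | Moves |
|---|---|
| 0 to 1 | Holders arrive from the preceding site or depot. Even holders stop between $C$ and $D$. Odd holders go to their waiting cells. |
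| 1 to 2 | Checkers come down $A$ and fill the left rooms, rail by rail. |
| 2 to 3 | Even holders go to their waiting cells. The three front checkers of each rail $i+1$ take rung $x_i$ and stop between $B'$ and $A'$. |
| 3 to 4 | The other checkers take the same rungs and stop between $C'$ and $B'$. Even holders then advance to between $D'$ and $C'$. |
| 4 to 5 | Checkers leave down $A'$ in their order of arrival, pass the next tap, and wait on the wire beyond it. |
| 5 to 6 | Holders leave. This is the interval 0 to 1 of their next site. |

By Table 2, each column crossed in these moves is open. No holder blocks a checker, because the waiting cells of rail $i+1$ are right of $x_i$ and those of rail $i$ are left of it. After their last site, agents continue to their depots in their original order. The plan obeys all rules, has cost $d^*$, and is tidy. ∎

## 5 General Distance-Optimal MAPF

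We now enforce the timetable with a constant number of agents per rule. A *latch* is an agent whose start and target are adjacent. In a plan of cost $d^*$ it moves exactly once, which gives the following property.

> **(L)** Every visit by another agent to the latch's target precedes every visit by another agent to its start.

**Signals.** A *signal* connects a *source* tap to a *sink* tap by three single-wire cables. Each cable has one agent, called a *messenger*. Recall that $v$ is a tap's corridor cell and $u$ is the first cell of its lead.

- At the source, a latch goes from $u$ to $v$. The first messenger starts in the pocket.
- At the sink, a latch goes from $v$ to $u$. The last messenger ends in the pocket.
- The gadget at each bend is the row from $(-2,0)$ to $(4,0)$, entered on the left, together with the cells $(0,1)$ and $(1,-1)$. The incoming messenger ends at $(0,1)$, and the outgoing one starts at $(1,-1)$. A latch goes from $(1,0)$ to $(0,0)$.

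**Lemma 5.** *In a plan of cost $d^*$, every visit to a signal's source cell precedes every visit to its sink cell, not counting the signal's own latches.*

*Proof.* On its tight path, each messenger first visits the start of one of the four latches and later visits the target of the next. The source cell is the target of the first latch, and the sink cell is the start of the last. Apply (L) four times. ∎

**The clock.** Add one more gadget, a straight corridor that a *clock* agent traverses. For $\tau=0,\dots,T$ in turn, the corridor contains the following, spaced four cells apart:

1. a sink tap for each rule with deadline $\tau$;
2. a marked cell;
3. a source tap for each rule with release $\tau$.

Connect the tap of every rule to its clock tap by a signal. Realize the extended layout by Lemma 2 and discard the timetable. Call the resulting MAPF instance $M'$.

**Theorem 2.** *From $(H,k)$ one can construct in polynomial time an instance $M'$ on a grid graph with $O(k^4+k^2\log^{2/3}N)$ agents, such that the following are equivalent:*

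1. *$H$ has a $k$-clique.*
2. *$M'$ has a plan of cost $d^*$.*
3. *$M'$ has a sequential plan of cost $d^*$.*

*Proof.* Each signal has seven agents, so $M'$ has $O(p^2)$ agents. The stated bound follows from $p\le K+(2k\ell K)^{1/3}$ and $K=O(k^2)$. The construction takes polynomial time by Lemmas 1 and 2. Clearly 3 implies 2.

Assume 2, and let $t_\tau$ be the time at which the clock reaches the marked cell of $\tau$. By Lemma 5, the agents of $M$ visit a cell with deadline $\tau$ only before $t_\tau$, and a cell with release $\tau$ only after $t_\tau$. Their motion therefore obeys the timetable, and Theorem 1 gives 1.

Assume 1, and take a tidy plan from Theorem 1. To *fire* a signal, move its latches and messengers alternately to their targets, from source to sink. Pause the tidy plan at each tick $\tau$ and do the following:

1. Fire the signals of the deadlines $\tau$.
2. Advance the clock just past its taps and marked cell for $\tau$.
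3. Fire the signals of the releases $\tau$.

Each source cell is empty when its signal fires and is never needed again. Each sink cell is cleared before it is needed. By tidiness, the messengers' paths are free, and the new agents otherwise rest on cells that the old agents never use. After tick $T$ the clock finishes its walk. The resulting plan is sequential and has cost $d^*$. ∎

**Corollary 1.** *Unless FPT = W[1], Distance-Optimal MAPF with $n$ agents on grid graphs has no algorithm with running time $2^{o(n^{3/2})}|V|^{O(1)}$, where the little-o is effective. In particular, it has none with running time $n^{O(n)}|V|^{O(1)}$. This holds for parallel and sequential motion, even with budget $d^*$.*

*Proof.* Theorem 2 gives $n^{3/2}=O(k^6\ell)$. Apply the argument at the start of Section 3. ∎

**Corollary 2.** *Unless NP ⊆ coNP/poly, the same problem has no kernel of size polynomial in $n$.*

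*Proof.* Given $r$ instances of Clique with the same $k$, apply Theorem 2 to their disjoint union. The result is a yes-instance exactly when one of the inputs is. Its number of agents is polynomial in $\log r$ and the size of the largest input. This is an OR-cross-composition from an NP-hard problem, which excludes a polynomial kernel unless NP ⊆ coNP/poly [2]. ∎

## 6 Conclusion

Assuming FPT ≠ W[1], the exponential bound of Geft and Halperin in the number of agents cannot be matched on grids with obstacles. The exponent cannot even be effectively smaller than $n^{3/2}$.

### 6.1 Implications of the hardness result

The monotone variant of [9], in which agents move one at a time without intermediate stops, can be solved in $2^n|V|^{O(1)}$ time. The standard dynamic program over subsets applies, since the set of finished agents determines all positions. The two variants received the same lower bound in [9], and Corollary 1 separates them under FPT ≠ W[1].

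Under the same hypothesis, no exact solver can work by trying all $n!$ priority orders with polynomial effort per order. In our instances the difficulty lies in choosing where the agents wait, and each holder of a long cable makes $\Theta(\sqrt n)$ such choices.

### 6.2 Future work

We do not claim that $n^{3/2}$ is optimal. It arises because each site needs a constant number of private agents for its rules and links. Reusing those agents as well might raise the exponent toward $n^2$.

Our grids are two-dimensional in an essential way and are much larger than the number of agents. Our bound does not decide whether $2^{O(n)}|V|^{O(1)}$ time is possible with a constant number of rows, or whether $2^{O(|V|)}$ time is possible on grids.
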